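# The price of focus in nested linear models when training and test inputs are iid

Claude

*Autonomous unpublished manuscript*

## Abstract

AIC underestimates the error of a linear model at new inputs, even when training and test inputs are iid. The focused criterion FAIC of van Ommen (2014) removes this bias by selecting a model separately for each test input. We determine the worst-case cost of this correction for nested linear models with iid inputs, Gaussian noise of known variance, and squared error truncated at the noise level. Let $D/n$ be the best trade-off between approximation error and dimension among the models. For all sufficiently large $D$ and $n$, the worst-case risk of FAIC has the exact order $\min\{1,\sqrt{D/n}\,\log D\}$. The lower bound holds for every fixed positive weight on the correction. In contrast, ordinary AIC has risk $O(D/n)$ for every input distribution that gives a design of full rank, with a constant that tends to one as $D$ grows and the truncation level shrinks. We also construct a single problem in which the predictions of AIC converge in probability to the truth and those of FAIC do not. The logarithm comes from the Rademacher–Menshov theory of orthogonal series.

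## 1 INTRODUCTION

Suppose we have $n$ observations $y_i=f(x_i)+z_i$ with standard Gaussian noise, and nested linear models $\mathcal M_k$ of dimension $k$. AIC (Akaike, 1973) minimizes $\mathrm{RSS}_k+2k$, where $\mathrm{RSS}_k$ is the residual sum of squares. This estimates the error on new outputs at the old inputs. Van Ommen (2014) showed that for a correct model, the unbiased estimate at a new input $x$ is, up to a constant common to all models,
$$
\mathrm{RSS}_k+k+\kappa_k(x),\qquad \kappa_k(x)=n\,x_{(k)}^\top(X_k^\top X_k)^{-1}x_{(k)} .\tag{1}
$$
Here $X_k$ is the design matrix of $\mathcal M_k$ and $x_{(k)}$ is the design vector of $x$. His criterion FAIC minimizes (1) anew for each $x$. He proved that for iid inputs $\mathrm E\,\kappa_k>k$ outside a trivial case, so that AIC is biased there too. In his simulations, FAIC was sometimes far better than AIC and sometimes somewhat worse.

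It is natural to try to strengthen this unbiasedness into a guarantee that FAIC predicts about as well as the best model. We find the best such guarantee, and it is only about the square root of what one would hope for. No fixed reweighting of the two penalty terms restores the hoped-for rate, unless the weight of $\kappa_k$ is zero.

### 1.1 GOALS OF THE COMPARISON

We want statements that hold across input distributions. The expected squared error of least squares can be made arbitrarily large by inputs that are too rare to appear in the training set. As is common in distribution-free regression (Györfi et al., 2002), we therefore truncate. For bounded $f$, our bounds give the ordinary squared risk of clipped predictions. We also bound quantiles of the error, which involve no truncation.

### 1.2 FOCUS AND ORTHOGONAL SERIES

Nested least squares fits are the partial sums of an orthogonal expansion. AIC stops this expansion at one index, and FAIC stops it at an index that depends on $x$. Partial sums that are all accurate on average may each be inaccurate at exactly the points where they are used. For $D$ terms, this can inflate the mean square by a factor of order $\log^2D$, and by no more (Rademacher, 1922; Menshov, 1923). We show that $\kappa_k$ can steer FAIC to these worst stopping points.

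### 1.3 CONTENTS

Section 2 gives matching bounds for FAIC, and Section 3 compares them with a new bound for AIC. Section 4 describes the example behind the lower bound. Related work is discussed in Section 5, and Section 6 concludes. The proofs follow as supplementary material.

## 2 THE WORST-CASE ERROR OF FAIC

### 2.1 PRELIMINARIES

A *problem* consists of an input distribution, square-integrable functions $f,\phi_1,\dots,\phi_K$ with $K\le n$, and a set $\mathcal K\subseteq\{1,\dots,K\}$ containing $K$. The candidates are $\mathcal M_k=\mathrm{span}(\phi_1,\dots,\phi_k)$ for $k\in\mathcal K$, so features may enter in groups. No candidate needs to contain $f$. The following is assumed throughout.

**Assumption 1.** *The training inputs and the test input $x$ are iid. The noise variables are iid $\mathcal N(0,1)$ and independent of the inputs. The matrix $X_K$ almost surely has rank $K$.*

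Other known variances are handled by rescaling. The *oracle dimension* of a problem is
$$
D=\min_{k\in\mathcal K}\Big\{n\min_{\psi\in\mathcal M_k}\mathrm E\,(\psi(x)-f(x))^2+k\Big\}.
$$
Since $\mathrm E\,\kappa_k\ge k$, the least squares fit of every fixed candidate has expected squared error at least $D/n$ at $x$.

We consider the criteria
$$
\mathrm{RSS}_k+\alpha k+\lambda\kappa_k(x),\tag{2}
$$
with ties resolved in favour of the smaller model. AIC is the case $(\alpha,\lambda)=(2,0)$ and FAIC is the case $(1,1)$. We write $\mathrm{err}$ for the selected model's least squares prediction at $x$ minus $f(x)$, and put
$$
R_\tau=\mathrm E\min\{\mathrm{err}^2,\tau^2\},\qquad \beta=\beta(D)=\sqrt{D/n}\,\log(2D).
$$
Probabilities and expectations are over the training data and $x$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute, except that in statements about (2) they may depend on $\alpha$ and $\lambda$.

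### 2.2 MAIN RESULTS

**Theorem 1.** *Fix $\alpha\ge0$ and $\lambda>0$. There are positive constants $c,C_0,p_0,D_0,n_0$ with the following properties.*

*(a) If $D\ge D_0$ and $C_0\beta\le p\le p_0$, there is a problem with $K\le D$, $f\in\mathcal M_K$ and $|f|\le1/2$ in which criterion (2) satisfies*
$$
\mathrm P(|\mathrm{err}|\ge c\beta/p)\ge p/4 .
$$

*(b) If $D\ge D_0$ and $n\ge n_0$, there is a problem with $K\le D$, $f\in\mathcal M_K$ and $|f|\le1/2$ in which criterion (2) has $R_1\ge c\min\{1,\beta\}$.*

These problems have oracle dimension at most $D$. For FAIC, nothing worse can happen.

**Theorem 2.** *In every problem with oracle dimension $D$, FAIC has $R_1\le C\beta$. Moreover, for every $\delta\in(0,1)$,*
$$
\mathrm P\Big(\mathrm{err}^2>\frac{C}{\delta^2}\cdot\frac{D\log^2(2D)+\sqrt K}{n}\Big)\le\delta+C\,\frac{D+\sqrt K}{n}.\tag{3}
$$

Thus for $D\ge D_0$ and $n\ge n_0$, the supremum over problems of oracle dimension at most $D$ satisfies
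$$
\sup R_1(\mathrm{FAIC})\asymp\min\Big\{1,\ \sqrt{D/n}\,\log D\Big\}.\tag{4}
$$

## 3 AIC VS FAIC

The slow rate (4) is caused by the criterion. The next theorem shows that the problems themselves are easy.

**Theorem 3.** *In every problem with oracle dimension $D$, and for every $\tau>0$, AIC satisfies*
$$
R_\tau\le\frac Dn\Big(1+C\big(\sqrt\tau+\tau+D^{-1/6}\big)\Big)^2 .
$$

The leading constant cannot be lowered. For a single correct model with $D$ standard Gaussian features, $n\,\mathrm{err}^2/D$ tends in law to $\chi^2_1$ when $D\to\infty$ and $D/n\to0$. Hence $R_\tau\ge(1-o(1))D/n$ if also $n\tau^2/D\to\infty$.

If $|f|\le B$, clipping the prediction to $[-B,B]$ leaves an error of at most $\min\{|\mathrm{err}|,2B\}$. So clipped AIC has squared risk at most $C(1+B^2)D/n$. In the problems of Theorem 1, clipping to $[-1,1]$ leaves an error of at least $\min\{|\mathrm{err}|,1/2\}$. So clipped FAIC still has the rate (4).

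The two methods also differ at typical test inputs. When $D/n$ is small, Theorem 3 and Markov's inequality give AIC a squared error of order $D/n$ in probability. Both extra terms in (3) are needed for FAIC. Theorem 1(a) with $p=p_0$ shows this for the factor $\log^2D$. The term $\sqrt K$ occurs even when all models are correct, so that (1) is exactly unbiased for each of them.

**Proposition 4.** *For all sufficiently large $K$ and all $n\ge4K$, there is a problem with $f=0$ and $\mathcal K=\{1,K\}$, hence $D=1$, in which FAIC satisfies $\mathrm P(\mathrm{err}^2\ge\sqrt K/(2n))\ge c$.*

Here FAIC overfits at inputs where $\kappa_K(x)$ is much smaller than $K$. Its penalty is then close to the minimal penalty of Birgé and Massart (2007).

So far the problem has been allowed to depend on $n$. A *fixed problem* has one input distribution, one $f$, an infinite sequence of features and an infinite set $\mathcal K$. At sample size $n$ the candidates are those of dimension at most $n$, and $D_n$ denotes the oracle dimension. We require Assumption 1 for all large $n$. If $f$ lies in the $L^2$ closure of the union of the models, then $D_n/n\to0$.

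**Theorem 5.** *In a fixed problem, the error of AIC tends to zero in probability if $D_n/n\to0$. The error of FAIC does so if $D_n/n=o(1/\log^2n)$. For every $\alpha\ge0$ and $\lambda>0$, there is a fixed problem with $D_n/n=O(1/\log^2n)$ in which the error of criterion (2) does not tend to zero in probability.*

This failure concerns the predictions themselves. It is different from the familiar failure of AIC to identify the smallest correct model.

## 4 THE EXAMPLE

Let $L=\lfloor D^{1/4}\rfloor$ and $m=L^3$. An input is a pair $(g,w)$. The *group* $g$ takes each of the values $1,\dots,L$ with probability $p/L$, and equals $0$ otherwise. The vector $w\sim\mathcal N(0,I_m)$ is independent of $g$. Define the $L\times L$ matrix
$$
U_{gj}=\frac1{L\sin\big(\pi(g-j+\frac12)/L\big)} .
$$
This is an orthogonal variant of the Hilbert-type matrix used in Menshov's example (see Kashin and Saakyan, 1989).

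There are two kinds of features.

- The *shared* features are $u_j(g,w)=U_{gj}$ for $j=1,\dots,L$, with $u_j=0$ on group $0$.
- The *private* features of group $\ell$ are the $m$ coordinates of $\mathbf 1\{g=\ell\}\,w$.

Let $\mathcal L_j$ be spanned by $u_1,\dots,u_j$ and the private features of groups $1,\dots,j-1$, and let $\mathcal L_0=\{0\}$. The candidates are $\mathcal L_2,\dots,\mathcal L_L$, so $K=L+(L-1)m\le D$. The true function is
$$
f=a\sum_{j=1}^Lu_j,\qquad a^2=\frac A\nu,\qquad A=\frac{\lambda m}{64p},\qquad \nu=\frac{np}L .
$$

Consider a test input in group $\ell$. Each shared feature lowers the RSS by an amount of order $A$, so the criterion prefers $\mathcal L_\ell$ to all smaller models. Any larger model contains the private features of group $\ell$, and these raise $\lambda\kappa$ by more than all the remaining signal is worth. The criterion therefore stops at $\mathcal L_\ell$.

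This is where row $\ell$ of $U$ changes sign. The omitted terms are all negative, and for $\ell\le L/2$ their sum has size of order $a\log L\asymp\beta/p$. The proof must also show that the private features, which absorb part of the residual, do not destroy this sign pattern.

## 5 DISCUSSION

### 5.1 RELATION TO THE BIAS OF AIC

The gap between in-sample and extra-sample error has also been studied by Chapelle et al. (2002), Rosset and Tibshirani (2020), Luan et al. (2021) and Mourtada (2022). Our results are consistent with that work and with van Ommen's theorems, which concern the untruncated error of a given model. They also leave room for the gains in his experiments, where large errors at remote inputs count in full.

Van Ommen noted that focus may increase the variance of the criterion. Theorem 1 has a different cause. The RSS measures a model's approximation error on average, while $\kappa_k(x)$ measures its variance at one point. A model can therefore be assigned to just those points where its approximation error is concentrated.

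### 5.2 RELATION TO ORACLE INEQUALITIES

For in-sample error, the efficiency of AIC in nested models is classical (Shibata, 1981; Kneip, 1994). For random inputs, the results on such penalties that we know of assume Gaussian inputs (Breiman and Freedman, 1983) or restrict the design and basis (Baraud, 2002; Arlot and Massart, 2009).

Without such restrictions, Györfi et al. (2002) bound the risk of truncated least squares at the cost of a factor $\log n$. Mourtada et al. (2021) remove this factor for a single model, using a leave-one-out argument related to that of Forster and Warmuth (2002). Yang et al. (2023) apply the Forster–Warmuth predictor to series regression and choose the order by sample splitting. These works allow more general noise than we do.

Our upper bounds start from the same leave-one-out identity. The additional difficulty is that every deleted point may lead to a different selected model. Theorem 3 handles this for unmodified AIC, with no logarithm and with leading constant one.

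## 6 CONCLUSIONS AND FUTURE WORK

For nested linear models with iid inputs and Gaussian noise of known variance, replacing AIC by its pointwise unbiased version changes the worst-case truncated risk from order $D/n$ to order $\sqrt{D/n}\log D$, as long as the latter is at most one. It can also prevent the predictions from converging.

We have not treated covariate shift, the nonfocused criterion XAIC, Akaike weights or unknown variance. Our examples use specially built features, and it remains open how much of the loss occurs for standard bases.

## SUPPLEMENTARY MATERIAL

The prediction of $\mathcal M_k$ at $x$ is $\gamma_k^\top y$, where $\gamma_k=X_k(X_k^\top X_k)^{-1}x_{(k)}$. We have
$$
\frac{\kappa_k(x)}n=\|\gamma_k\|^2=\max_{0\ne\psi\in\mathcal M_k}\frac{\psi(x)^2}{\sum_{i\le n}\psi(x_i)^2}.\tag{5}
$$
In particular, $\kappa_k$ is nondecreasing in $k$. For $k\le l$, the projection of $\gamma_l$ on the columns of $X_k$ is $\gamma_k$, so $\gamma_k^\top\gamma_l=\kappa_k/n$.

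### Proof of Theorem 1

We use the example of Section 4, with
$$
p_0=\min\Big\{1,\frac{\lambda}{2^{14}(1+\alpha)}\Big\},\qquad C_0=\max\{3,\sqrt\lambda\},\qquad \Gamma=2\log L,\qquad \varepsilon=\frac1{6\Gamma^2}.
$$
We take $D_0$, and hence $L$, sufficiently large. Note that $a=\sqrt\lambda L^2/(8p\sqrt n)$ and $np\ge np^2\ge C_0^2D\log^2(2D)$. It follows that $K\le n$ and
$$
A\ge256(1+\alpha)m,\qquad \varepsilon\nu\ge4m,\qquad a\Gamma\le\tfrac14,\qquad a\log L\ge c\beta/p.\tag{6}
$$
In this proof, a subscript $j$ on $\mathrm{RSS}$, $\kappa$ or $\gamma$ refers to $\mathcal L_j$, and $\Pi_j$ is the corresponding projection in $\mathbb R^n$.

**Step 1: the matrix $U$.** Put $\mu_r=r-(L+1)/2$. Summing a geometric series gives
$$
(-1)^{g-j}U_{gj}=\frac1L\sum_{r=1}^L\exp\big(2\pi\mathrm i\,(g-j+\tfrac12)\mu_r/L\big).
$$
The right side is the $(g,j)$ entry of $F\,\mathrm{diag}(e^{\pi\mathrm i\mu_r/L})F^*$, where $F_{gr}=L^{-1/2}e^{2\pi\mathrm ig\mu_r/L}$ is unitary. So $U$ is orthogonal.

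Since $|\sin(\pi t/L)|\ge2\,\mathrm{dist}(t,L\mathbb Z)/L$, every absolute row or column sum of $U$ is at most $2+\log L\le\Gamma$. Hence $|f|\le1/4$. For $j>\ell$ the entry $U_{\ell j}$ is negative, and for $\ell\le L/2$,
$$
\sum_{j>\ell}|U_{\ell j}|\ge\frac1\pi\sum_{s=1}^{L-\ell}\frac1{s-1/2}\ge\frac{\log L}\pi.\tag{7}
$$

**Step 2: weighted projections.** Let $W$ be an $L\times L$ diagonal matrix with entries in $[(1-\varepsilon)\nu,(1+\varepsilon)\nu]$, and let $0\le j<L$. Project $aU\mathbf 1$ on the first $j$ columns of $U$ in the inner product given by $W$, and call the residual $r$. Let $U_>$ consist of the other columns. We claim that
$$
Wr=\nu U_>\theta\quad\text{for a vector }\theta\text{ with all entries in }[a/2,3a/2].\tag{8}
$$
Some $\theta$ satisfies the equality, because $Wr$ is orthogonal to the first $j$ columns. As $U_>^\top r=a\mathbf 1$, we get
$$
\theta+B\theta=a\mathbf 1,\qquad B=U_>^\top(\nu W^{-1}-I)U_> .
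$$
The $\ell^\infty$ operator norm of $B$ is at most $\Gamma\cdot2\varepsilon\cdot\Gamma=1/3$. So $\|\theta\|_\infty\le3a/2$ and $\|\theta-a\mathbf 1\|_\infty\le a/2$, which proves (8).

**Step 3: a good event.** Condition on the test input being in group $\ell$, with $2\le\ell\le L/2$, and let $w$ be its Gaussian part. Let $n_g$ be the number of training inputs in group $g\ge1$. Let $t_g$ be the squared norm of the projection of $\mathbf 1\in\mathbb R^{n_g}$ on that group's private columns. Given $n_g>m$, the ratio $t_g/n_g$ has law $\mathrm{Beta}(m/2,(n_g-m)/2)$, so $t_g$ has mean $m$ and variance at most $2m$.

By Chebyshev's inequality and (6), the following hold for all $1\le g,j\le L$, except with probability $O(L/(\varepsilon m))=o(1)$:
$$
|n_g-\nu|\le\varepsilon\nu/2,\qquad t_g\le2m,\qquad\|(\Pi_j-\Pi_{j-1})z\|^2\le2(m+1),
$$
$$
\|w\|^2\ge m/2,\qquad\sum_{i\text{ in group }\ell}(w^\top w_i)^2\le2\nu\|w\|^2 .
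$$
We work on this event, on which the design almost surely has full rank.

Consider fitting $\mathcal L_j$ to noiseless outputs, and minimize over the private coefficients first. What remains is a weighted projection as in Step 2, with weight $n_g-t_g$ for $g<j$ and weight $n_g$ for $g\ge j$. By (6), these weights lie in the required range.

**Step 4: smaller models lose.** Use the weights of $\mathcal L_j$, and let $r$ be the residual after fitting the first $j-1$ columns of $U$. Write $U_j$ for the next column. By (8), adding it lowers the noiseless RSS by at least
$$
\frac{(U_j^\top Wr)^2}{U_j^\top WU_j}\ge\frac{(\nu a/2)^2}{2\nu}=\frac A8 .
$$
Thus $\|(\Pi_j-\Pi_{j-1})f\|^2\ge A/8$, and
$$
\mathrm{RSS}_{j-1}-\mathrm{RSS}_j\ge\big(\sqrt{A/8}-\sqrt{2(m+1)}\big)^2\ge A/32 .
$$
Each such step raises the dimension penalty by at most $\alpha(m+1)\le A/128$.

Functions in $\mathcal L_\ell$ are constant on group $\ell$, so (5) gives $\kappa_\ell\le n/n_\ell\le2n/\nu$. Hence $\lambda\kappa_\ell\le128A/L^2\le A/128$. For every $0\le j<\ell$, the criterion of $\mathcal L_j$ therefore exceeds that of $\mathcal L_\ell$ by at least $A/64\ge4m$.

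**Step 5: larger models lose.** For $j>\ell$, apply (5) to $\psi(g',w')=\mathbf 1\{g'=\ell\}\,w^\top w'$. This gives
$$
\lambda\kappa_j\ge\frac{\lambda nm}{4\nu}=16AL .
$$
On the training set, $\|f\|^2\le2\nu a^2L=2AL$. Therefore
$$
\mathrm{RSS}_\ell-\mathrm{RSS}_j\le2\|f\|^2+4(m+1)L\le5AL .
$$
So the criterion of $\mathcal L_j$ exceeds that of $\mathcal L_\ell$ by at least $10AL\ge4m$.

**Step 6: the error.** The selected model is $\mathcal L_\ell$. By (7) and (8), its noiseless error on group $\ell$ has absolute value
$$
\frac\nu{n_\ell}\sum_{j>\ell}|U_{\ell j}|\,\theta_j\ge\frac{a\log L}{4\pi}.
$$
Given inputs as in Step 3, the noise term $\gamma_\ell^\top z$ has variance at most $2/\nu=2a^2/A$. So $|\mathrm{err}|\ge a\log L/(8\pi)$, except with a further probability $o(1)$. The test group lies in $[2,L/2]$ with probability at least $p/3$. All the above conclusions thus hold together with probability at least $0.3p$.

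**Step 7: full rank.** To satisfy Assumption 1, add to each feature its own independent uniform variable on $[-\eta,\eta]$, regarded as part of the input. Let $f$ be the same linear combination of the perturbed features. The design vectors now have a density. For small $\eta$ we have $|f|\le1/2$ and $\mathrm Ef^2\le2a^2p$.

On the event of Step 3, all criteria and errors are continuous at $\eta=0$. By Fatou's lemma, for small $\eta$ the following event has probability at least $p/4$:

> $\mathcal G$: the test group $\ell$ lies in $[2,L/2]$; $\kappa_\ell\le n$; the criterion of $\mathcal L_\ell$ is at least $m$ below that of every other $\mathcal L_j$ with $0\le j\le L$; and $|\mathrm{err}|\ge a\log L/(10\pi)$.

Together with (6), this proves (a).

For (b), take $p=C_0\beta$ if this is at most $p_0$. Otherwise, for $n\ge n_0$ there is a real $D'\in[D_0,D]$ with $C_0\beta(D')=p_0$, and we apply (a) to $D'$ and $p_0$. ∎

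### Tools for the upper bounds

Put $N=n+1$. Regard the test input as $x_N$, and give it an output with independent noise. We now view $f$, $z$ and $y$ as vectors in $\mathbb R^N$. Let $P_k$ be the projection on the first $k$ feature columns, with diagonal entries $h_{k,i}$, and set $P_k=P_K$ for $k>K$. Define
$$
\rho_k=(I-P_k)f,\qquad d_k=P_ky-f,\qquad e_k=y-P_ky=z-d_k .
$$
A superscript $-i$ refers to the fit without observation $i$. The standard deletion identities are
$$
(1-h_{k,i})\big(\hat f^{-i}_k(x_i)-f_i\big)=d_{k,i}-h_{k,i}z_i,\qquad \mathrm{RSS}^{-i}_k=\|e_k\|^2-\frac{e_{k,i}^2}{1-h_{k,i}},\tag{9}
$$
and $\kappa_k(x_N)/n=h_{k,N}/(1-h_{k,N})$. They are algebraic, so they also hold with $z=0$.

The Rademacher–Menshov inequality states that for pairwise orthogonal $v_1,\dots,v_M\in\mathbb R^N$,
$$
\sum_{i=1}^N\max_{k\le M}\Big(\sum_{j\le k}v_{j,i}\Big)^2\le(1+\log_2M)^2\sum_{j\le M}\|v_j\|^2.\tag{10}
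$$
To see this, split each initial segment into dyadic blocks, at most one of each length, and apply Cauchy–Schwarz.

Finally, let $(\xi_k)$ be a finite centred Gaussian family with covariances $\min\{t_k,t_l\}$. For $\eta>0$ and any random index $J$,
$$
\mathrm E\max_k(2\xi_k-\eta t_k)\le2/\eta,\qquad \mathrm E\,\xi_J^2\le C(\mathrm E\,t_J^2)^{1/2}.\tag{11}
$$
Indeed, the family has the law of a Brownian motion $B$ at the times $t_k$. The variable $\sup_t(2B_t-\eta t)$ is exponential with mean $2/\eta$, which gives the first bound. Gaussian tail bounds on dyadic intervals show that $\mathrm E\sup_t(B_t^2-t^2)<\infty$. By scaling, $\mathrm E\,\xi_J^2\le\mathrm E\,t_J^2/s+Cs$ for every $s>0$, which gives the second.

### Proof of Theorem 2

Let $k^*$ attain the minimum in the definition of $D$, and let $\tilde k$ be the choice of FAIC. Abbreviate $\rho_{k^*}$ and $\kappa_{k^*}(x_N)$ to $\rho_*$ and $\kappa_*$. Primes denote projections and residuals on the $n$ training points only.

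Let $\Omega_0=\{h_{k^*,N}\le1/8\}$. By exchangeability, $\mathrm E\,h_{k^*,N}=k^*/N$. Hence
$$
\mathrm P(\Omega_0^c)\le8D/n,\qquad\mathrm E[\kappa_*;\Omega_0]\le2D,\qquad\mathrm E\|\rho_*\|^2\le2D,
$$
where the last bound compares $P_{k^*}f$ with the best $L^2$ approximation of $f$. By (9),
$$
\mathrm{err}=-(1+\kappa_{\tilde k}/n)\,\rho_{\tilde k,N}+\xi_{\tilde k},\qquad\xi_k=\sum_{i\le n}\gamma_{k,i}z_i.\tag{12}
$$

**The noise term.** Put
$$
V=\max_{k^*\le k\le K}\big\{\|(P'_k-P'_{k^*})y\|^2-(k-k^*)\big\}\ge0 .
$$
Then $\kappa_{\tilde k}\le\kappa_*+V$. For $\tilde k\ge k^*$ this follows by comparing the two criteria, and otherwise by monotonicity.

Expand the square in $V$, and apply Doob's $L^2$ inequality to the cross term and to the centred $\chi^2$ term. Given the inputs, the $L^2$ norm of $V$ is at most
$$
\|\rho_*\|^2+4\|\rho_*\|+2\sqrt{2K}\le C(\|\rho_*\|^2+\sqrt K).
$$
Using (11) conditionally on the inputs, with $t_k=\kappa_k/n$, we obtain
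$$
n\,\mathrm E[\xi_{\tilde k}^2;\Omega_0]\le C(D+\sqrt K),\qquad\mathrm P(V>n)\le C(D+\sqrt K)/n .
$$
On $\Omega_0\cap\{V\le n\}$, the factor $1+\kappa_{\tilde k}/n$ in (12) is at most $3$.

**The bias when $\tilde k\ge k^*$.** Read backwards from $k=K$, the vectors $\rho_k$ are partial sums of orthogonal vectors. By (10) and exchangeability,
$$
n\,\mathrm E\max_{k\ge k^*}\rho_{k,N}^2\le CD\log^2(2K)\le C\big(D\log^2(2D)+\sqrt K\big).
$$
For the last step, distinguish the cases $K\le D^4$ and $K>D^4$.

**The bias when $\tilde k<k^*$.** Comparing the two criteria gives $\|(P'_{k^*}-P'_{\tilde k})y\|^2\le k^*+\kappa_*$. Since $\|\rho'_{k^*}\|\le\|\rho_*\|$, it follows that
$$
\|\rho'_{\tilde k}\|^2\le T:=\|\rho_*\|^2+2k^*+2\kappa_*+2\|P'_{k^*}z\|^2,\qquad\mathrm E[T;\Omega_0]\le10D .
$$
The vector $\rho_{\tilde k}-\rho_*$ lies in the range of $P_{k^*}$ and has norm at most $\|\rho_{\tilde k}\|$. On $\Omega_0$ this implies $\rho_{\tilde k,N}^2\le2\|\rho_*\|^2+\|\rho_{\tilde k}\|^2/4$. By (9) with $z=0$,
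$$
\|\rho_{\tilde k}\|^2\le T+\tfrac87\big(2T+\tfrac14\|\rho_{\tilde k}\|^2\big),\qquad\text{so}\qquad\|\rho_{\tilde k}\|^2\le5T .
$$

Fix $s\ge1$. On $\Omega_0\cap\{T\le sD\}$, the index $\tilde k$ therefore belongs to
$$
I=\{1\le k\le k^*:\|\rho_k\|^2\le5sD\}.
$$
This set is invariant under permutations of the $N$ inputs. By (10), exchangeability and $k^*\le D$,
$$
n\,\mathrm E\max_{k\in I}\rho_{k,N}^2\le CsD\log^2(2D),
$$
where an empty maximum is zero.

**Conclusion.** For $\Omega=\Omega_0\cap\{V\le n\}\cap\{T\le sD\}$ we have shown
$$
\mathrm P(\Omega^c)\le\frac{10}s+C\,\frac{D+\sqrt K}n,\qquad\mathrm E[\mathrm{err}^2;\Omega]\le C\,\frac{sD\log^2(2D)+\sqrt K}n .
$$
The risk $R_1$ is at most the sum of these two bounds. If $\beta\le1$, take $s=1/\beta$ and use $\sqrt K/n\le n^{-1/2}\le C\beta$ to get $R_1\le C\beta$. If $\beta>1$, that bound is trivial. For (3), take $s=20/\delta$ and apply Markov's inequality. ∎

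### Proof of Theorem 3

We first show that the near-minimizers of a random walk lie close together, whatever its drift. The conditioning argument is in the spirit of the isolation lemmas of discrete optimization (Beier and Vöcking, 2006).

**Lemma 6.** *Let $S_0,\dots,S_M$ have independent increments. Suppose that every sum of $b\ge4$ consecutive increments has a density bounded by $C_1/\sqrt b$. Let $\mathcal I\subseteq\{1,\dots,M\}$ be nonempty and let $u\ge1$. Then the diameter $\Delta$ of*
$$
\{k\in\mathcal I:S_k\le\min_{l\in\mathcal I}S_l+u\}
$$
*satisfies $\mathrm E\Delta\le C(1+C_1)\,u\sqrt M$.*

*Proof.* Fix $b\ge4$. For each integer $j$, let $k_j^-$ and $k_j^+$ be the smallest minimizers of $S$ over $\mathcal I\cap[0,jb]$ and over $\mathcal I\cap[(j+1)b,M]$. We only use those $j$ for which both sets are nonempty. Let $E_j=\{k_j^+-k_j^-<4b\}$.

On $E_j$, the smallest minimizer over $\mathcal I$ lies in $[k_j^-,k_j^+]\subset((j-3)b,(j+4)b)$. So at most seven of these events occur together, and $\sum_j\mathrm P(E_j)\le7$.

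The indices $k_j^\pm$ depend only on the increments outside the block $(jb,(j+1)b]$. Given those increments, $S_{k_j^+}-S_{k_j^-}$ is a constant plus the sum over the block. It thus lies in $[-u,u]$ with conditional probability at most $2uC_1/\sqrt b$.

If $2b\le\Delta<4b$, some block $j$ lies between the two extreme near-minimizers. Then $k_j^-$ and $k_j^+$ are both near-minimizers, so $E_j$ occurs and $|S_{k_j^+}-S_{k_j^-}|\le u$. Hence
$$
\mathrm P(2b\le\Delta<4b)\le14uC_1/\sqrt b .
$$
Multiply by $4b$ and sum over the powers of two $b$ with $4\le b\le M/2$. The event $\Delta<8$ contributes at most $8$. ∎

We now prove the theorem. Condition on all $N$ inputs until the final step. Let $k^\circ$ minimize $\|\rho_k\|^2+k$ over $\mathcal K$, with minimum $D^\circ\ge1$. Put
$$
M=\lceil101D^\circ\rceil,\qquad\Lambda=1+\log_2M,
$$
so that $\Lambda^2\le M$. Let $k_i$ be the choice of AIC without observation $i$, and let
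$$
t_i=\min\{|\hat f^{-i}_{k_i}(x_i)-f_i|,\ \tau\}.
$$
Both $k_i$ and $t_i$ are independent of $z_i$.

**Step 1: large models.** Let $k>M$, so that $k-k^\circ\ge100D^\circ$ and $k-k^\circ\ge k/2$. In the sample without $i$, project on the orthogonal complement of $\mathcal M_{k^\circ}$ in $\mathcal M_k$. If $k_i=k$, the projection of $y$ has squared norm at least $2(k-k^\circ)$. That of $f$ has squared norm at most $\|\rho_{k^\circ}\|^2\le(k-k^\circ)/100$. So a $\chi^2_{k-k^\circ}$ variable exceeds $1.7(k-k^\circ)$, and therefore $\mathrm P(k_i=k)\le e^{-ck}$.

Each $d_{k,i}$ is Gaussian, so $\mathrm E\,d_{k,i}^4\le3(\mathrm E\,d_{k,i}^2)^2$. Also $\mathrm E\|d_k\|^2\le2k$ for $k>M$, and $\sum_ih_{k,i}\le k$ for all $k$. Summing over $k>M$, with Cauchy–Schwarz for the first bound, gives
$$
\sum_i\mathrm E[d_{k_i,i}^2;k_i>M]\le C,\qquad\sum_i\mathrm E\,h_{k_i,i}\le M+C.\tag{13}
$$

By (9), $t_i-|d_{k_i,i}|\le h_{k_i,i}(|z_i|+\tau)$. The left side is also at most $\tau$, and hence at most the geometric mean of the two bounds. Thus
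$$
t_i\le\min\{|d_{k_i,i}|,\tau\}+b_i,\qquad b_i^2=\tau h_{k_i,i}(|z_i|+\tau),\qquad\sum_i\mathrm E\,b_i^2\le C\tau(1+\tau)M.\tag{14}
$$

**Step 2: the full sample.** Let $\hat k$ minimize $S_k=\|e_k\|^2+2k$ over $\mathcal I=\mathcal K\cap[1,M]$. We have
$$
S_k-\|z\|^2=\|d_k\|^2+2z^\top\rho_k-2(\|P_kz\|^2-k).
$$
Take expectations in $S_{\hat k}\le S_{k^\circ}$. Apply (11) to $\xi_k=-z^\top\rho_k$, whose variance is $\|\rho_k\|^2\le\|d_k\|^2$, and apply Doob's inequality to the last term. This gives
$$
(1-\eta)\,\mathrm E\|d_{\hat k}\|^2\le D^\circ+2/\eta+4\sqrt{2M}.
$$
With $\eta=1/(2\sqrt{D^\circ})$ we obtain an in-sample bound of the type in Kneip (1994):
$$
\mathrm E\|d_{\hat k}\|^2\le D^\circ+C\sqrt{D^\circ}.\tag{15}
$$

**Step 3: the effect of deleting a point.** For $k\in\mathcal I$ put $G_k=S_k-S_{\hat k}\ge0$ and $Q_k=\|d_k-d_{\hat k}\|^2$. Since the models are nested,
$$
Q_k=\big|\|e_k\|^2-\|e_{\hat k}\|^2\big|\le G_k+2|k-\hat k|.\tag{16}
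$$
Applying (10) on each side of $\hat k$ shows that, for every $q\ge0$,
$$
\sum_i\max_{k\in\mathcal I:\,Q_k\le q}(d_{k,i}-d_{\hat k,i})^2\le2\Lambda^2q.\tag{17}
$$

Let $s_i=d_{k_i,i}-d_{\hat k,i}$, and define
$$
J_0=\{i:|z_i|\le\Lambda,\ k_i\le M\},
$$
$$
J_1=\{i\in J_0:h_{M,i}\le\tfrac18,\ |d_{\hat k,i}|\le\Lambda\},\qquad J_2=\{i\in J_1:|s_i|\le\Lambda\}.
$$
Without observation $i$, AIC scores $k_i$ at least as well as $\hat k$. For $i\in J_1$, identity (9) therefore yields
$$
G_{k_i}\le\frac{e_{k_i,i}^2}{1-h_{k_i,i}}\le\tfrac87(2\Lambda+|s_i|)^2\le10\Lambda^2+3s_i^2.\tag{18}
$$

The vector $d_{k_i}-d_{\hat k}$ lies in the range of $P_M$, so $s_i^2\le Q_{k_i}/8$ for $i\in J_1$. With (16) and (18), this gives $Q_{k_i}\le20M$. By (17), $\sum_{i\in J_1}s_i^2\le40\Lambda^2M$, and so $|J_1\setminus J_2|\le40M$. Also $|J_0\setminus J_1|\le8M+\|d_{\hat k}\|^2$. Hence
$$
\mathrm E|J_0\setminus J_2|\le CM.\tag{19}
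$$

For $i\in J_2$, (18) gives $G_{k_i}\le u:=13\Lambda^2$. Up to index $\min\{M,K\}$, the increments of $S$ are $2-(v_k^\top y)^2$ for orthonormal vectors $v_k$, so they are independent. Up to sign and shift, a sum of $b$ of them is a noncentral $\chi^2_b$ variable. Such a variable is a $\chi^2_{b-1}$ variable plus an independent term, so its density is at most $C/\sqrt b$ for $b\ge4$.

Lemma 6 thus applies. By (16) and (17),
$$
\mathrm E\sum_{i\in J_2}s_i^2\le2\Lambda^2(u+2\,\mathrm E\Delta)\le C\Lambda^4\sqrt M.\tag{20}
$$

**Step 4: conclusion.** For $|z_i|\le\Lambda$, bound the minimum in (14) by $|d_{\hat k,i}|+|s_i|$ on $J_2$, by $\tau$ on $J_0\setminus J_2$, and by $|d_{k_i,i}|$ when $k_i>M$. Minkowski's inequality with (13)–(15), (19) and (20) gives
$$
\Big(\sum_i\mathrm E[t_i^2;|z_i|\le\Lambda]\Big)^{1/2}\le\sqrt{D^\circ}\,\big(1+C(\sqrt\tau+\tau)\big)+C(D^\circ)^{1/3}.
$$
Here we used $\Lambda^2M^{1/4}\le C(D^\circ)^{1/3}$.

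Since $t_i$ is independent of $z_i$ and $\mathrm P(|z_i|\le\Lambda)\ge1-2/M$, the restriction on $z_i$ can be dropped at the cost of a larger $C$. Finally, take the $L^2$ norm over the inputs. By exchangeability, the left side becomes $\sqrt{NR_\tau}$. The theorem follows from $\mathrm ED^\circ\le ND/n$ and Jensen's inequality. ∎

### Proof of Proposition 4

Let the design vector be $sw$, where $w\sim\mathcal N(0,I_K)$ and, independently, $s$ equals $1$ or $K^{-1/4}$ with equal probability. Condition on the test input having $s=K^{-1/4}$.

Let $n_1$ be the number of training inputs with $s=1$. In the semidefinite order, $X_K^\top X_K$ lies between standard Wishart matrices with $n_1$ and $n$ degrees of freedom. For such a matrix $H$ with $n'\ge K$ degrees of freedom, $w^\top H^{-1}w$ has the law of $\chi_K^2/\chi^2_{n'-K+1}$, with independent numerator and denominator. Since $n\ge4K$ and $n_1/n\to1/2$ in probability,
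$$
\sqrt K/2\le\kappa_K\le5\sqrt K
$$
with probability tending to one as $K\to\infty$, uniformly in $n$. Likewise, $\|P'_1z\|^2\le\sqrt K$ with probability tending to one.

Given the inputs, $\zeta=\gamma_K^\top z/\|\gamma_K\|$ is standard Gaussian. Moreover, $\|P'_Kz\|^2=\zeta^2+Y$, where $Y\sim\chi^2_{K-1}$ is independent of $\zeta$. By the central limit theorem, the event $\{|\zeta|\ge1,\ Y>K+6\sqrt K\}$ has probability bounded away from zero for large $K$.

When all these events occur, $\mathrm{RSS}_1-\mathrm{RSS}_K>K+\kappa_K$. FAIC then selects $\mathcal M_K$, and $n\,\mathrm{err}^2=\kappa_K\zeta^2\ge\sqrt K/2$. ∎

### Proof of Theorem 5

The first two claims follow from Theorems 3 and 2. For the third, we combine independent copies of the example.

**Construction.** Block $t$ is the problem from the proof of Theorem 1 with $n=n_t$ and $p=p_0$, and with $D=D^{(t)}$ solving $C_0\beta=p_0$. Then $D^{(t)}\asymp n_t/\log^2n_t$. The true function $f_t$ of the block satisfies $\mathrm Ef_t^2\le2a^2p_0\le C/\log^2n_t$. On the event $\mathcal G$, the error is at least a constant $c_1>0$ that does not depend on $t$.

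Multiply $f_t$ and all features of block $t$ by one independent random sign, included in the input. This gives them mean zero. It does not change the joint law of the criteria and absolute errors.

Let the input consist of independent inputs for all blocks, and let $f=\sum_tf_t$. The candidates are the spaces $\mathcal L_2,\dots,\mathcal L_L$ of each block, enlarged by all features of the earlier blocks. Every finite set of features has a joint density, so Assumption 1 holds.

Choose $n_t$ recursively, so large that:

- $n_t\ge n_{t-1}^2$ and $\mathrm Ef_t^2\le2^{-t}/n_{t-1}$;
- the parameter $m$ of block $t$ exceeds $n_{t-1}$;
- the number $d_0$ of earlier features is at most $D^{(t)}$, and $2D^{(t)}\le n_t$.

One more largeness condition is imposed below. For $n_t\le n<n_{t+1}$, the last candidate of block $t$ shows that
$$
\frac{D_n}n\le\frac{2D^{(t)}}n+\sum_{s>t}\mathrm Ef_s^2\le\frac C{\log^2n}.
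$$

**Later blocks.** At $n=n_t$, these contribute no candidates, and $n_t\sum_{s>t}\mathrm Ef_s^2\le2^{-t}$. Removing them from $f$ changes the joint law of inputs and outputs by $o(1)$ in total variation as $t\to\infty$. It changes $f(x)$ by $o_P(1)$. We may therefore ignore them.

**Earlier blocks.** Hold these fixed and let $n=n_t\to\infty$. Choose a basis of their span with identity covariance. Let $Z$ be its $n\times d_0$ design matrix and $\zeta$ its value at the test input. The rows of $Z$ and the vector $\zeta$ are centred and iid. They are independent of block $t$ and of the noise.

Any model containing $Z$ reproduces $\sum_{s<t}f_s$ exactly. For such models we may thus take $y=f_t+z$. Since $\mathrm E\operatorname{tr}(Z^\top\Pi_LZ)\le d_0D^{(t)}=o(n)$, with probability tending to one
$$
H_j:=Z^\top(I-\Pi_j)Z\succeq(n/2)I\qquad\text{for all }0\le j\le L .
$$
Put $v_j=Z^\top(I-\Pi_j)y$ and $b=\zeta-Z^\top\gamma_\ell$. Given block $t$ and the noise, we have $\mathrm E\|v_j\|^2\le d_0\|y\|^2$, and on $\mathcal G$ also $\mathrm E\|b\|^2\le2d_0$. Furthermore, $\|y\|^2=O_P(n)$.

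By the formulas for partitioned regression, adding $Z$ has the following effects on $\mathcal G$.

- It lowers $\mathrm{RSS}_j$ by $v_j^\top H_j^{-1}v_j$. These amounts sum over $j$ to $O_P(L)$.
- It lowers no penalty, and raises that of $\mathcal L_\ell$ by $\alpha d_0+\lambda n\,b^\top H_\ell^{-1}b=O_P(1)$.
- It changes the prediction of $\mathcal L_\ell$ by $b^\top H_\ell^{-1}v_\ell=O_P(n^{-1/2})$.

A candidate from an earlier block has a nonnegative penalty, and its RSS is at least that of the enlarged $\mathcal L_0$. Its criterion is therefore at least that of the original $\mathcal L_0$ minus $O_P(L)$.

On $\mathcal G$, the margin of $\mathcal L_\ell$ is at least $m=L^3$, which dominates all these changes. So if $n_t$ is chosen large enough, then with probability at least $p_0/8$ the enlarged $\mathcal L_\ell$ is selected and has absolute error at least $c_1/2$. Restoring the later blocks, we obtain along the sample sizes $n_t$
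$$
\liminf_{t\to\infty}\mathrm P(|\mathrm{err}|\ge c_1/4)\ge p_0/8 .\qquad\blacksquare
$$
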